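# On the Blind Identifiability of Polynomial Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convolutional network with monomial activation can be recovered from its outputs alone, when the inputs are never observed and their distribution is unknown. We prove that, if all strides after the first layer equal one, the output distribution near the origin determines the depth and every filter except the first, up to rescaling and shift. This holds for all non-zero filters, at every depth and in every signal dimension. The input needs only a bounded, decaying density that is bounded below near the origin. For one-dimensional signals, an output window of six receptive fields suffices. The proof rests on a geometric fact: once the first convolution is removed, suitable sublevel sets of the network have finite volume, although they can be unbounded. For one-dimensional Gaussian white noise, we also determine exactly what the output reveals about the first filter.

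## 1 INTRODUCTION

The functions computed by a neural architecture form its *neuromanifold*. The fibers of the map from weights to functions tell us which weights can be inferred from data (Marchetti et al., 2025). For Convolutional Neural Networks (CNNs) with activation $x\mapsto x^r$, Shahverdi et al. (2025a) described all of these fibers: a non-zero function determines each filter up to rescaling and shift. Their theorem needs no genericity assumption.

Knowing the function amounts to seeing both inputs and outputs. Often only the outputs are available, for instance when the network is a generative model, or a channel that distorts an unobserved source. This suggests the following question.

*Do the outputs of a polynomial CNN determine its filters, when the inputs are hidden and their distribution is unknown?*

There are good reasons to expect a negative answer. A CNN has more inputs than outputs, so it is far from injective. For odd $r$ it is surjective, so its image carries no information. For $r=1$ the answer is indeed negative, since every non-zero linear CNN sends a suitable Gaussian vector to a standard one.

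In this work, we show that the answer is positive for every $r\ge 2$. The activation creates a singularity of the output distribution at the origin, and the filters can be read from its shape.

### 1.1 Summary of Results

The first convolution can be absorbed into the unknown input. Our main result says that the rest of the network is as identifiable from the outputs as it is from the function.

**Informal Theorem 1.1** (Section 4.2). *Consider a polynomial CNN with non-zero filters and with stride one after the first layer. Suppose that the input has a bounded, decaying density that is bounded below near the origin. Then the distribution of a large enough window of outputs, restricted to any neighborhood of the origin, determines the depth and all filters after the first, up to rescaling and shift.*

We do not assume that the input is independent, stationary, or smoothly distributed. In dimension one, the window needs $6n+1$ outputs, where $n+1$ is the size of the receptive field of the layers after the first. This bound does not depend on $r$, and as a function of $n$ it is optimal up to the factor $6$. The condition on strides is exact: the statement fails for every architecture that violates it.

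The proof is based on a geometric result.

**Informal Theorem 1.2** (Section 4.1). *The first-layer signals whose outputs are bounded by $1$ on a sufficiently thick set of positions form a set of finite volume.*

Outputs can be small because the first-layer signal is small, or because large terms cancel. By homogeneity, finite volume means that the first cause dominates. We therefore condition on the outputs being nearly zero on a frame that surrounds a central region. In the limit, the central outputs are the response of the network to a finitely supported signal. Such responses form a cone that does not depend on the input distribution, and we show that this cone determines the filters.

Lastly, in Section 4.3 we take the input to be one-dimensional Gaussian white noise, and classify all pairs of networks with the same output distribution. With all strides equal to one, the number of solutions up to rescaling and shift is bounded independently of the depth.

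## 2 RELATED WORK

Our question connects three lines of research.

**Identifiability of Polynomial Networks.** The closest work is Shahverdi et al. (2025a). We borrow from it the observation that an extreme input variable reaches an output along a single path. Later work treats fully-connected networks (Usevich et al., 2025), generic polynomial activations (Shahverdi et al., 2025b; Kohn et al., 2026), group convolutions (Hendi et al., 2026), and residual networks (Dahlgren et al., 2026). All of these start from the input-output function.

**Generative Models.** Nonlinear latent variable models are not identifiable in general (Hyvärinen and Pajunen, 1999). Chen et al. (2022) learn smoothed shallow polynomial networks from rotation-invariant inputs, with many more outputs than inputs. Ahuja et al. (2023) allow arbitrary latent distributions whose support has interior, but need an injective polynomial decoder with a coefficient matrix of full column rank. Kivva et al. (2022) treat deep piecewise affine networks with Gaussian mixture inputs, under injectivity assumptions. They consider identifiability unlikely when inputs outnumber outputs, unless further assumptions are made. CNNs lie in this last regime.

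**Blind System Identification.** A single filter can be identified from its output when the input is i.i.d. and non-Gaussian (Lii and Rosenblatt, 1982; Cheng, 1992). There are also methods for systems with one nonlinear stage, which use circular inputs (Prakriya et al., 1995) or several output channels (Van Vaerenbergh et al., 2013). For two layers, our approach resembles sparse component analysis (Georgiev et al., 2005), where a mixing matrix is read from the subspaces containing the data. There the sources are assumed to be sparse, whereas here the activation and the conditioning make them so. We are not aware of an earlier blind identifiability theorem for deep cascades of filters and nonlinearities with an unknown, dependent input.

## 3 BACKGROUND

In this section, we fix the model, the class of inputs, and the facts we use from real algebraic geometry.

### 3.1 Polynomial Convolutional Networks

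A signal is a real function on $\mathbb Z^m$. We write $z_A$ for the restriction of $z$ to a set $A$, and $\|\cdot\|$ for the maximum norm. A filter $w$ of size $k$ is a signal supported in $\{0,\dots,k-1\}^m$. It acts with stride $s$ by
$$(w\star_s x)[t]=\sum_j w[j]\,x[st+j].$$
Let $\sigma(x)=x^r$, applied coordinate-wise.

**Definition 1.** The *polynomial CNN* with filters $\mathbf w=(w_0,\dots,w_{L-1})$, sizes $k_i$ and strides $s_i$ is $\varphi_{\mathbf w}(x)=\psi_{\mathbf w}(w_0\star_{s_0}x)$, where
$$\psi_{\mathbf w}(z)=w_{L-1}\star_{s_{L-1}}\sigma\big(\cdots w_1\star_{s_1}\sigma(z)\big).$$
We call $\psi_{\mathbf w}$ the *tail* of the network.

Unless stated otherwise, we assume that $r,L,k_i\ge2$, that all filters are non-zero, and that $s_1=\dots=s_{L-1}=1$. The stride $s_0$ is arbitrary. Outputs are observed on the window $W=\{0,\dots,d-1\}^m$, so that $\varphi_{\mathbf w}$ is a map $\mathbb R^N\to\mathbb R^W$ for a finite $N$.

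The tail commutes with shifts and is homogeneous of degree $D=r^{L-1}$. Its output at $t$ involves only $z_{t+P}$, where
$$P=\operatorname{supp}w_1+\dots+\operatorname{supp}w_{L-1}.$$
We fix an integer $n\ge\sum_{i\ge1}(k_i-1)$, so that $P\subseteq\{0,\dots,n\}^m$.

A *vertex* of $P$ is a vertex of its convex hull. A linear form $\theta$ on $\mathbb R^m$ is *generic* if it is injective on $\mathbb Z^m$. It is then maximized on $P$ at a single vertex $p_\theta$, and every vertex arises in this way.

**Lemma 3.1.** *Let $p$ be a vertex of $P$ and let $\xi=z[t+p]$. Then $\psi_{\mathbf w}(z)[t]$ is a polynomial of degree $D/r$ in $\xi^r$, whose coefficients are polynomials in the other variables. Its leading coefficient is a constant $c_p\ne0$.*

*Proof.* Write $p=p_\theta$, and let $p_i$ maximize $\theta$ on $\operatorname{supp}w_i$. Then $p=\sum_{i\ge1}p_i$ is the only decomposition of $p$ into points of these supports. For $L=2$, the only term involving $\xi$ is $w_1[p]\xi^r$. For $L>2$, write $\psi_{\mathbf w}(z)[t]=\sum_jw_{L-1}[j]\,\hat\psi(z)[t+j]^r$, where $\hat\psi$ has one layer fewer. Only the term $j=p_{L-1}$ involves $\xi$, and $p-p_{L-1}$ is a vertex for $\hat\psi$. The claim follows by induction. ∎

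When we compare two networks $\mathbf w$ and $\mathbf v$, they share $m$, $r$, $n$ and $W$. Their depths, filter sizes and first strides may differ. Objects attached to $\mathbf v$ carry a prime.

### 3.2 Random Inputs

**Definition 2.** A random vector $X\in\mathbb R^N$ is *admissible* if it has a density $\rho$ such that, for some $\kappa>0$, we have $\rho(x)\le\kappa(1+\|x\|)^{-N}$ everywhere and $\rho\ge1/\kappa$ near the origin.

Examples are finite mixtures of non-degenerate Gaussians, and uniform distributions on bounded open neighborhoods of the origin.

**Lemma 3.2.** *Let $\Omega\subseteq W+P$ be non-empty. The map $x\mapsto(w_0\star_{s_0}x)_\Omega$ is surjective. If $X$ is admissible and $Z=w_0\star_{s_0}X$, then $Z_\Omega$ has a bounded density, which is bounded below by a positive constant near the origin.*

*Proof.* For generic $\theta$, the rows of this linear map have their $\theta$-largest non-zero entries at distinct positions, so they are independent. Up to a constant, the density of $Z_\Omega$ is the integral of $\rho$ over the fibers. These are affine spaces of dimension less than $N$, so the two bounds on $\rho$ give the two claims. ∎

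### 3.3 Semi-Algebraic Sets

We use four standard facts (van den Dries, 1998).

- A semi-algebraic map has a semi-algebraic right inverse on its image.
- A semi-algebraic map on a non-empty open set is continuous on some open box.
- A semi-algebraic map with finite fibers preserves dimension.
- A semi-algebraic set with empty interior has Lebesgue measure zero.

A *cone* is a set that is closed under multiplication by positive scalars.

## 4 OUTPUT DISTRIBUTIONS

We first study the tail as a polynomial map, and then apply the results to random inputs. The longer proofs are in Appendices A and B, and Appendix C works out the smallest case.

### 4.1 Geometry

By Lemma 3.1, an output constrains the variable at a vertex once its other variables are fixed. The next definition records how such constraints propagate. It is an instance of bootstrap percolation (Bollobás et al., 2015).

**Definition 3.** Let $A\subset\mathbb Z^m$ be finite. A *move* enlarges a set $J\subseteq A+P$ by a point $t+p$, where $t\in A$, $p$ is a vertex, and all other points of $t+P$ already lie in $J$. A *seed* is a subset of $A+P$ that can be enlarged to all of $A+P$ by moves. The set $A$ is *thick* if there is a non-empty finite list of seeds such that each point lies in at most one third of them.

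**Theorem 4.1.** *If $A$ is thick, then the set*
$$K_A=\{u\in\mathbb R^{A+P}:\|\psi_{\mathbf w}(u)_A\|\le1\}$$
*has finite, positive volume.*

*Proof.* See Section A.1. ∎

The set $K_A$ contains every signal that the tail sends to zero, so it is often unbounded. Unbounded sublevel sets of finite volume are familiar from the theory of decomposable forms (Thunder, 2001).

By homogeneity and Lemma 3.2, the output $Y=\varphi_{\mathbf w}(X)$ of an admissible input satisfies, for thick $A\subseteq W$ and $\varepsilon\to0$,
$$\Pr(\|Y_A\|\le\varepsilon)\asymp\varepsilon^{\lambda_{\mathbf w}},\qquad \lambda_{\mathbf w}:=\frac{|A+P|}{D}.$$
Thus $\lambda_{\mathbf w}$ is a real log canonical threshold, as in Watanabe (2009), but taken over signals instead of weights.

**Definition 4.** A *frame* is a pair $(A,C)$ of disjoint subsets of $W$ such that:

1. $A$ is thick;
2. every lattice point within distance $n$ of $C$ lies in $A\cup C$;
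3. $C$ contains a cube $t_0+\{-n,\dots,n\}^m$.

**Lemma 4.2.** *There is a number $d_*(m,n)$, with $d_*(1,n)=6n+1$ and $d_*(m,n)=O_m(n^{m+1})$, such that any two networks have a common frame whenever $d\ge d_*(m,n)$.*

*Proof.* See Section A.2. ∎

Fix a frame, and let $S=\{i:i-P\subseteq C\}$ be the set of variables that influence only outputs in $C$. If $i-P$ meets $C$ and avoids $A$, then it lies in $C$ by condition 2. Together with condition 3, this gives
$$(A\cup C)+P=(A+P)\sqcup S,\qquad t_0+P\subseteq S.\tag{1}$$
We write signals on $(A\cup C)+P$ as pairs $(u,z)\in\mathbb R^{A+P}\times\mathbb R^S$. The *response map* and the *response cone* are
$$\Psi(z)=\psi_{\mathbf w}(0,z)_C,\qquad\mathcal R_{\mathbf w}=\Psi(\mathbb R^S)\subseteq\mathbb R^C.$$
For each generic $\theta$, Lemma 3.1 gives the following triangular structure.

> **(T)** For $i\in S$, the position $i-p_\theta$ lies in $C$. The output there has degree $D$ in $z[i]$, with leading coefficient $c_{p_\theta}$. Its other variables sit at positions $j$ with $\theta(j)<\theta(i)$.

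Solving for the variables in increasing order shows that $z$ stays bounded when $u$ and $\psi_{\mathbf w}(u,z)_C$ do. In particular, $\Psi$ is proper and $\mathcal R_{\mathbf w}$ is a closed cone.

**Theorem 4.3.** *Suppose that $\mathcal R_{\mathbf w}=\mathcal R_{\mathbf v}$ and $\lambda_{\mathbf w}=\lambda_{\mathbf v}$ for a common frame. Then $L=L'$, and there are $\tau\in\mathbb Z^m$ and a real $\alpha\ne0$ such that*
$$\psi_{\mathbf w}(z)[t+\tau]=\psi_{\mathbf v}(\alpha z)[t]\quad\text{for all signals }z\text{ and all }t.\tag{2}$$
*Moreover, (2) implies that $w_i$ and $v_i$ agree up to rescaling and shift for every $i\ge1$.*

*Proof.* The idea is to apply (T) to both $\theta$ and $-\theta$. A change of variables between the two response maps must then be both upper and lower triangular, and so it is diagonal. See Section B.1. ∎

### 4.2 Identifiability

We now show that the output distribution reveals the response cone.

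**Proposition 4.4.** *Let $f$ be bounded and continuous on $\mathbb R^{A+P}\times\mathbb R^S$, and let $h$ be continuous with compact support on $\mathbb R^C$. Then*
$$\lim_{\varepsilon\to0}\ \varepsilon^{-\lambda_{\mathbf w}}\!\!\int_{\|\psi_{\mathbf w}(u)_A\|\le\varepsilon}\!\!h\big(\psi_{\mathbf w}(u,z)_C\big)f(u,z)\,du\,dz=\operatorname{vol}(K_A)\int h(\Psi(z))f(0,z)\,dz.$$

*Proof.* Put $H(u)=\int h(\psi_{\mathbf w}(u,z)_C)f(u,z)\,dz$. By (T) and Lemma A.1, once $u$ and the earlier variables are fixed, the integrand can be non-zero only for $z[i]$ in a set of uniformly bounded length. Hence $H$ is bounded. It is also continuous, because for bounded $u$ the integrand vanishes outside a fixed bounded set of $z$.

After rescaling $u$, the expression under the limit equals $\int_{K_A}H(\varepsilon^{1/D}u)\,du$. By Theorem 4.1, dominated convergence applies, and the limit is $\operatorname{vol}(K_A)H(0)$. ∎

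The following is our main result.

**Theorem 4.5.** *Let $d\ge d_*(m,n)$. For two networks $\mathbf w$ and $\mathbf v$, the following are equivalent.*

*(i) There are admissible $X,X'$ such that the distributions of $\varphi_{\mathbf w}(X)$ and $\varphi_{\mathbf v}(X')$ agree on a neighborhood of the origin.*

*(ii) There are admissible $X,X'$ such that these distributions are equal.*

*(iii) The depths agree, and (2) holds for some $\tau$ and some $\alpha\neq0$.*

*In this case, $w_i$ and $v_i$ agree up to rescaling and shift for every $i\ge1$.*

*Proof.* (i) ⇒ (ii). Suppose that the distributions agree on $\{\|y\|\le\eta\}$. Condition $X$ on $\|\varphi_{\mathbf w}(X)\|\le\eta$, and $X'$ on $\|\varphi_{\mathbf v}(X')\|\le\eta$. Both conditions hold near the origin, so the new inputs are admissible. Their outputs have equal distributions.

(ii) ⇒ (iii). Choose a common frame, and let $Y$ have the common output distribution. For a continuous $h\ge0$ with compact support, put
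$$M_\varepsilon(h)=\mathbb E\big[\mathbf 1_{\|Y_A\|\le\varepsilon}\,h(Y_C)\big].$$
By Lemma 3.2, the density of $w_0\star_{s_0}X$ on $(A\cup C)+P$ is bounded above by a constant $\kappa$, and below by a continuous compactly supported $f_0\ge0$ with $f_0(0,0)>0$. Applying Proposition 4.4 to these two bounds gives
$$\int h(\Psi(z))f_0(0,z)\,dz\le\liminf_{\varepsilon\to0}\frac{M_\varepsilon(h)}{\operatorname{vol}(K_A)\,\varepsilon^{\lambda_{\mathbf w}}}\le\limsup_{\varepsilon\to0}\frac{M_\varepsilon(h)}{\operatorname{vol}(K_A)\,\varepsilon^{\lambda_{\mathbf w}}}\le\kappa\int h(\Psi(z))\,dz.\tag{3}$$
The analogous bounds hold for $\mathbf v$, with the same $M_\varepsilon(h)$. The last integral is finite because $\Psi$ is proper, and the first is positive if $h(0)>0$. Hence $\lambda_{\mathbf w}=\lambda_{\mathbf v}=:\lambda$.

Suppose that some $y=\Psi(z)$ lies outside $\mathcal R_{\mathbf v}$. Since $\mathcal R_{\mathbf v}$ is a cone, we may shrink $z$ until $f_0(0,z)>0$. Since it is closed, we may choose $h$ vanishing on it with $h(y)>0$. Then (3) for $\mathbf w$ keeps $\varepsilon^{-\lambda}M_\varepsilon(h)$ away from zero, while (3) for $\mathbf v$ makes it tend to zero. This contradiction shows that $\mathcal R_{\mathbf w}\subseteq\mathcal R_{\mathbf v}$, and equality follows by symmetry. Theorem 4.3 now gives (iii) and the claim about filters.

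(iii) ⇒ (i). By surjectivity of the first layers, there are non-degenerate centered Gaussians $X,X'$ whose first-layer outputs are i.i.d. with variances $1$ and $\alpha^2$, respectively. By (2), the two networks then have equal output distributions. ∎

**Remark 4.1.** Suppose that the input is a stationary ergodic process on $\mathbb Z$ with admissible finite marginals, and that $s_0=1$. By the ergodic theorem, a single infinite output signal almost surely determines the output distribution. It therefore determines all filters after the first, up to rescaling and shift.

The hypotheses on the strides, the window and the origin cannot be dropped.

**Proposition 4.6.**

*(a) Suppose that an architecture has $s_i>1$ or $k_i>d$ for some $i\ge1$. Then it admits two tuples of non-zero filters with the same output distribution on standard Gaussian input, whose $i$-th filters do not agree up to rescaling and shift.*

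*(b) For odd $r$, any two networks have equal output distributions for suitable inputs with smooth, compactly supported densities.*

*Proof.* See Section B.2. ∎

For $L=2$ and $n=k_1-1$, part (a) shows that $d\ge n+1$ is necessary.

### 4.3 White Noise

When the input distribution is known, the first filter becomes partly visible. Let $m=1$, let $X$ be standard Gaussian, and let $\mathbf w,\mathbf v$ have the same architecture, with $|\mathbf k|=\sum_ik_i$. The first layer produces a stationary Gaussian signal with covariance
$$\gamma_{\mathbf w}[\ell]=\sum_jw_0[j]\,w_0[j+s_0\ell].$$
Let $g\ge0$ generate the subgroup of $\mathbb Z$ spanned by the support of $\gamma_{\mathbf w}$.

**Theorem 4.7.** *Let $d>6(|\mathbf k|-L)$. Then $\varphi_{\mathbf w}(X)$ and $\varphi_{\mathbf v}(X)$ have the same distribution if, and only if, (2) holds for some $\tau$ and $\alpha\ne0$ such that either*

- *$\gamma_{\mathbf v}=\alpha^2\gamma_{\mathbf w}$, or*
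- *$r$ is even, $g\ge1$, and $\gamma_{\mathbf v}[\ell]=(-1)^{\lfloor\ell/g\rfloor}\alpha^2\gamma_{\mathbf w}[\ell]$ for all $\ell$.*

*Proof.* See Section B.3. ∎

**Corollary 4.8.** *If moreover $s_0=1$, then each output distribution comes from at most $2^{k_0}$ tuples of filters, up to rescaling and shifting each filter.*

*Proof.* Put $\hat w_0(\zeta)=\sum_jw_0[j]\zeta^j$. Then $\sum_\ell\gamma_{\mathbf w}[\ell]\zeta^\ell=\hat w_0(\zeta)\hat w_0(1/\zeta)$. So the covariance determines the non-zero roots of $\hat w_0$, up to inverting each of them. This leaves at most $2^{k_0-1}$ choices in each of the two cases. ∎

For a linear CNN with stride one, a non-zero real root of *any* filter can be inverted without changing the output distribution, after rescaling. The activation confines this ambiguity to the first layer.

## 5 CONCLUSIONS AND FUTURE WORK

We have shown that a polynomial CNN with unit strides after the first layer can be identified, apart from that layer, without seeing its inputs or knowing their distribution. The information lies in the singularity of the output distribution at the origin, and the finite volume of the sublevel sets makes it accessible.

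Our results concern exact distributions. They give no sample complexity bound, and the events on which we condition are rare. A rate of convergence in Proposition 4.4 would be a first step towards an estimator.

Two extensions remain open. For larger strides, Proposition 4.6 excludes a theorem for all filters, but one can still ask what is identifiable for generic ones. For several channels, the triangular structure becomes block triangular, and Theorem 4.3 would need a further argument inside each block.

## A ON THE VOLUME OF SUBLEVEL SETS

### A.1 Proof of Theorem 4.1

Split $\mathbb R$ into the shells $B_0=[-1,1]$ and $B_a=\{2^{a-1}<|\xi|\le2^a\}$ for integers $a\ge1$.

**Lemma A.1.** *Let $Q$ be a real polynomial of degree $e\ge1$ with leading coefficient $c$. Then $\{|Q|\le R\}\subset\mathbb R$ has length at most $2e(R/|c|)^{1/e}$. Moreover, $\{\xi\in B_a:|Q(\xi^r)|\le1\}$ has length at most $\kappa2^{-a}$, where $\kappa$ depends only on $c$ and $e$.*

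*Proof.* A point with $|Q|\le R$ lies within $(R/|c|)^{1/e}$ of one of the $e$ complex roots, which gives the first claim. The second is trivial for $a=0$. For $a\ge1$, the map $\xi\mapsto\xi^r$ is monotone on each half of $B_a$, and its derivative has absolute value at least $r2^{(a-1)(r-1)}\ge2^a$. So the second claim follows from the first. ∎

*Proof of Theorem 4.1.* The volume is positive because $K_A$ contains a neighborhood of the origin. Put $\Omega=A+P$. For $\mathbf a\in\mathbb Z_{\ge0}^\Omega$, let $B_{\mathbf a}=\prod_iB_{a_i}$, and write $a(I)=\sum_{i\in I}a_i$ for $I\subseteq\Omega$.

Let $I$ be a seed. Suppose that the moves add $i_1,\dots,i_q$ in this order, using the outputs $t_1,\dots,t_q\in A$. The indicator function of $K_A$ is at most
$$\prod_{l=1}^q\mathbf 1\{|\psi_{\mathbf w}(u)[t_l]|\le1\},$$
and the $l$-th factor involves only the variables in $I\cup\{i_1,\dots,i_l\}$.

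Integrate this product over $B_{\mathbf a}$, first in $u[i_q]$, then in $u[i_{q-1}]$, and so on. By Lemmas 3.1 and A.1, the integral in $u[i_l]$ is at most a constant times $2^{-a_{i_l}}$, uniformly in the remaining variables. Each variable $i\in I$ then contributes at most $2^{a_i+1}$. Hence
$$\operatorname{vol}(K_A\cap B_{\mathbf a})\le\kappa\,2^{a(I)-a(\Omega\setminus I)},$$
with $\kappa$ independent of $\mathbf a$ and $I$.

By thickness, the average of $a(I)$ over the given list of seeds is at most $a(\Omega)/3$. So for each $\mathbf a$ we can choose a seed with $a(I)\le a(\Omega)/3$. Therefore
$$\operatorname{vol}(K_A)\le\kappa\sum_{\mathbf a}2^{-a(\Omega)/3}=\kappa\,(1-2^{-1/3})^{-|\Omega|}<\infty.\qquad∎$$

### A.2 Proof of Lemma 4.2

*Dimension one.* Let $A_1$ be an interval with at least $2n$ points, and let $\ell=\max P-\min P\le n$. Then $A_1+P$ is an interval with $|A_1|+\ell\ge3\ell$ points. Any $\ell+1$ consecutive points in it have endpoints $t+\min P$ and $t+\max P$ for some $t\in A_1$. So a block of $\ell$ consecutive points can be extended by moves in both directions, and is a seed. For $\ell=0$, this says that the empty set is a seed. There are three pairwise disjoint such blocks.

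For $d\ge6n+1$, let $A_1$ and $A_2$ be the first and the last $2n$ points of $W$. Put $A=A_1\cup A_2$ and $C=W\setminus A$. The sets $A_1+P$ and $A_2+P$ are disjoint, so pairing their seeds gives three disjoint seeds for $A$. Conditions 2 and 3 are immediate. This frame works for every network.

*Higher dimension.* Put $M=(3mn)^m$, $\Lambda=(m+1)M$ and $\Delta=\operatorname{conv}P$.

**Lemma A.2.** *For every bounded $E\subset\mathbb R^m$, the set $A=\mathbb Z^m\cap(E+\Lambda\Delta)$ is thick.*

*Proof.* For $a\in\mathbb Z/3m\mathbb Z$, consider the system of walls
$$V_a=\{x\in\mathbb Z^m:\lfloor x_j/n\rfloor\equiv a\ (\mathrm{mod}\ 3m)\text{ for some }j\}.$$
Each point lies in at most $m$ of these $3m$ sets. It therefore suffices to show that $V_a\cap(A+P)$ is a seed. The complement of $V_a$ is a union of cubes, each with at most $M$ points, and distinct cubes are at distance greater than $n$.

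Apply moves to $V_a\cap(A+P)$ until none is possible, and call the result $J$. Suppose that there is a point $x_0\in(A+P)\setminus J$. Then $x_0\in e+(\Lambda+1)\Delta$ for some $e\in E$. By Carathéodory's theorem, $x_0-e$ is a non-negative combination of at most $m+1$ vertices, with coefficients summing to $\Lambda+1$. Some vertex $p$ has coefficient at least $M$, so
$$x_0-Mp\in e+(\Lambda+1-M)\Delta.$$

We construct $x_1,\dots,x_M\in(A+P)\setminus J$ with $x_{l+1}=x_l-p+q_l$ and $q_l\in P\setminus\{p\}$. Given $x_l$ with $l<M$, we have
$$x_l-p=(x_0-Mp)+(M-l-1)p+q_0+\dots+q_{l-1}\in e+\Lambda\Delta.$$
Thus $t=x_l-p$ lies in $A$. No move adds $x_l=t+p$ to $J$, so another point $t+q_l$ of $t+P$ lies outside $J$. We take it as $x_{l+1}$.

A form $\theta$ with $p=p_\theta$ decreases strictly along this sequence, so its $M+1$ points are distinct. They avoid $V_a$, and consecutive points are at distance at most $n$. Hence they all lie in one cube, which is a contradiction. ∎

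Now let $G$ be a lattice translate of $\Lambda\Delta+\Lambda\Delta'$ that contains the origin. Then $G\subseteq[-2\Lambda n,2\Lambda n]^m$. With $R=(2\Lambda+1)n$, put
$$A=\mathbb Z^m\cap\big(\{x\in\mathbb R^m:R<\|x\|\le R+n\}+G\big),\qquad C=\{x\in\mathbb Z^m:\|x\|\le R\}\setminus A.$$
By Lemma A.2, $A$ is thick for both networks. Since $0\in G$, the set $A\cup C$ contains all lattice points of norm at most $R+n$, which gives condition 2. Points of $A$ satisfy $n<\|x\|\le(4\Lambda+2)n$. This gives condition 3, and shows that a translate of $A\cup C$ fits in $W$ once $d\ge(8\Lambda+4)n+1$. ∎

## B ADDITIONAL PROOFS

### B.1 Proof of Theorem 4.3

We write $\odot$ for the coordinate-wise product.

**Lemma B.1.** *Let $\Psi,\tilde\Psi:\mathbb R^S\to\mathbb R^C$ be the response maps of two tails of degree $D$ with the same vertices, and with leading coefficients $c_p$ and $\tilde c_p$. Let $\Gamma$ be a semi-algebraic cone of pairs $(z,\tilde z)$ with $\Psi(z)=\tilde\Psi(\tilde z)$. Suppose that its projection to the first factor has non-empty interior. Then there are $\boldsymbol\alpha\in\mathbb R^S$ and an open box $U$ such that $(z,\boldsymbol\alpha\odot z)\in\Gamma$ for all $z\in U$. Moreover, $\alpha_i^D=c_p/\tilde c_p$ for every $i\in S$ and every vertex $p$.*

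*Proof.* Choose a semi-algebraic map $\zeta$ with $(z,\zeta(z))\in\Gamma$ for all unit vectors $z$ in the projection. Extend it by $\zeta(z)=\|z\|\,\zeta(z/\|z\|)$. Its graph stays in $\Gamma$, and it is continuous on an open box $U$ that avoids the coordinate hyperplanes.

Fix $i\in S$ and a generic $\theta$, and consider the positions $j\in S$ with $\theta(j)\le\theta(i)$. By (T) for $\Psi$, the entries $z[j]$ at these positions determine the outputs at the positions $j-p_\theta$. By (T) for $\tilde\Psi$, those outputs confine $\zeta(z)[i]$ to a finite set. A continuous function from a box to a finite set is constant. So on $U$, the entry $\zeta(z)[i]$ does not depend on the $z[j]$ with $\theta(j)>\theta(i)$.

The same argument for $-\theta$ shows that it does not depend on the $z[j]$ with $\theta(j)<\theta(i)$. Thus $\zeta(z)[i]/z[i]$ is a function of $z[i]$ alone. It is invariant under positive scaling, so it is locally constant, and hence equals a constant $\alpha_i$ on $U$.

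The polynomial identity $\Psi(z)=\tilde\Psi(\boldsymbol\alpha\odot z)$ holds on $U$, and therefore everywhere. Comparing the coefficients of $z[i]^D$ in the output at $i-p$ gives $c_p=\tilde c_p\alpha_i^D$. ∎

*Proof of Theorem 4.3.*

**Step 1: vertices and depth.** Fix a generic $\theta$ and a real $\beta$. The outputs of $\Psi$ at positions with $\theta(t)\le\beta$ involve only the variables $z[i]$ with $\theta(i-p_\theta)\le\beta$. By (T), they determine these variables up to finitely many choices. So the projection of $\mathcal R_{\mathbf w}$ to those outputs has dimension
$$\#\{t\in S-p_\theta:\theta(t)\le\beta\}.$$
As $\beta$ varies, these dimensions determine the set $S-p_\theta$. Hence $S'=S+(p'_\theta-p_\theta)$.

A non-empty finite set is not invariant under a non-zero translation, so $\tau=p'_\theta-p_\theta$ does not depend on $\theta$. Thus $S'=S+\tau$, and the vertices of $P'$ are those of $P$ translated by $\tau$.

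Since $A$ is thick, every point of $A+P$ lies outside some seed, and is therefore added by a move. So $A+P$ is the sum of $A$ and the set of vertices of $P$. The same holds for $P'$, and hence $|A+P|=|A+P'|$. Now $\lambda_{\mathbf w}=\lambda_{\mathbf v}$ gives $D=D'$, that is, $L=L'$.

**Step 2: the tails.** Put $\tilde\psi(z)[t]=\psi_{\mathbf v}(z)[t-\tau]$. This only re-indexes the input of $\psi_{\mathbf v}$. So $\tilde\psi$ has the same vertices as $\psi_{\mathbf w}$, and its response map $\tilde\Psi$ is defined on $\mathbb R^S$ and has image $\mathcal R_{\mathbf v}=\mathcal R_{\mathbf w}$.

Apply Lemma B.1 to the cone of all pairs with $\Psi(z)=\tilde\Psi(\tilde z)$, which projects onto $\mathbb R^S$. We get $\Psi(z)=\tilde\Psi(\boldsymbol\alpha\odot z)$ for all $z$, where $\alpha_i^D\neq0$ does not depend on $i$. The $\alpha_i$ are real, and $D$ has the same parity as $r$, so $\alpha_i^r$ does not depend on $i$ either.

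Let $\alpha$ be any of the $\alpha_i$. A tail depends on its input only through $\sigma(z)$, so $\Psi(z)=\tilde\Psi(\alpha z)$. By (1), applied to each network, all variables of the output at $t_0$ lie in $S$, for both $\psi_{\mathbf w}$ and $\tilde\psi$. Hence $\psi_{\mathbf w}(z)[t_0]=\tilde\psi(\alpha z)[t_0]$ for every signal $z$. Shifting gives (2).

**Step 3: the filters.** In dimension one, this step is Theorem 4.6 of Shahverdi et al. (2025a). We give a short version of their argument that covers every $m$.

Shifting or rescaling a filter shifts or rescales the tail. Fix a generic $\theta$, and normalize each filter so that the $\theta$-largest point of its support is the origin, with entry $1$. Then $F=\psi_{\mathbf w}(z)[0]$ and $F'=\psi_{\mathbf v}(z)[0]$ both have $z[0]$ as their $\theta$-largest variable, and both are monic in it. By (2) they agree up to shift and scalar, so $F=F'$.

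Write $F=\sum_jw_{L-1}[j]G_j^r$ and $F'=\sum_jv_{L-1}[j](G'_j)^r$. Here $G_j$ and $G'_j$ are the outputs of the previous layer, both equal to $z[j]$ if $L=2$. Only the terms with $j=0$ involve $z[0]$. So the polynomial
$$G_0^r-(G'_0)^r=(G_0-G'_0)\sum_{a=0}^{r-1}G_0^a(G'_0)^{r-1-a}$$
does not involve $z[0]$. The second factor has positive degree in $z[0]$, with leading coefficient $r$. Hence $G_0=G'_0$, and so $G_j=G'_j$ for all $j$.

The polynomials $G_j^r$ have distinct $\theta$-largest variables, so they are linearly independent. Thus $w_{L-1}=v_{L-1}$. Induction on $L$, applied to $G_0=G'_0$, completes the proof. ∎

### B.2 Proof of Proposition 4.6

(a) Write $\delta_j$ for the unit filter at position $j$. If $s_i>1$, let $e$ be the first coordinate vector. Otherwise, let $e$ be $k_i-1$ times this vector. Take
$$w_i=\delta_0+2\delta_e,\qquad v_i=2\delta_0+\delta_e,$$
and let all other filters be $\delta_0$. When $k_i>d$ is the hypothesis being used, we keep the standing assumption that the strides after the first equal one.

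In both cases each output involves exactly two inputs, and distinct outputs involve disjoint pairs. Swapping the two inputs in every pair preserves the standard Gaussian and turns $\varphi_{\mathbf w}$ into $\varphi_{\mathbf v}$.

(b) For odd $r$, both networks are surjective onto $\mathbb R^W$, because non-zero convolutions are surjective and $\sigma$ is bijective. By Sard's theorem they have a common regular value $y$. Near a preimage of $y$, each network is a projection in suitable input coordinates. Choose a smooth density supported close to $y$, and multiply it by a smooth, compactly supported probability density in the fiber coordinates. This gives the two inputs. ∎

### B.3 Proof of Theorem 4.7

Extend $X$ to white noise on $\mathbb Z$. Let $Z$ and $Z'$ be the stationary first-layer signals of the two networks. If (2) holds, then by stationarity $\varphi_{\mathbf w}(X)$ is distributed as $\psi_{\mathbf v}(\alpha Z)_W$.

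*Sufficiency.* In the first case, $Z'$ is distributed as $\alpha Z$. In the second, it is distributed as the signal $i\mapsto(-1)^{\lfloor i/g\rfloor}\alpha Z[i]$, and $r$ is even. In both cases $\sigma(Z')$ is distributed as $\sigma(\alpha Z)$, so the output distributions agree.

*Necessity.* Take $n=\sum_{i\ge1}(k_i-1)$ and $b=k_0-1$, so that $d\ge6n+6b+1$. Theorem 4.5 gives (2). Hence $\psi_{\mathbf v}(\alpha Z)_W$ and $\psi_{\mathbf v}(Z')_W$ have the same distribution.

Use the one-dimensional frame of Section A.2, and let $P$, $S$ and $\Psi$ now refer to $\mathbf v$. Let $f$ and $f'$ be the densities of $\alpha Z$ and $Z'$ on $W+P$. By Lemma 3.2, they are non-degenerate Gaussian densities. By Proposition 4.4, the measures $f(0,z)\,dz$ and $f'(0,z)\,dz$ have the same image under $\Psi$.

We claim that they also have the same image under $\sigma$. Let $\Gamma$ be the cone of pairs with $\Psi(z)=\Psi(\tilde z)$ and $\sigma(z)\ne\sigma(\tilde z)$. If its first projection had non-empty interior, Lemma B.1 would give a pair $(z,\boldsymbol\alpha\odot z)\in\Gamma$ with all $\alpha_i^D=1$. Then all $\alpha_i^r=1$, contrary to the definition of $\Gamma$. So this projection has measure zero. If $\Theta$ is a semi-algebraic right inverse of $\Psi$, it follows that $\sigma\circ\Theta\circ\Psi=\sigma$ almost everywhere. This proves the claim.

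After normalization, the two measures are the distributions of $\alpha Z_S$ and $Z'_S$, conditioned on the respective signal vanishing on $A+P$. The interval $S$ has at least $d-5n\ge6b+1$ points. So it contains an interval $T$ of $2b+1$ points at distance greater than $b$ from $A+P$. Both covariances vanish at lags beyond $b$, so the conditioning does not affect the marginals on $T$. Therefore $\sigma(\alpha Z_T)$ and $\sigma(Z'_T)$ have the same distribution. For odd $r$, this gives $\gamma_{\mathbf v}=\alpha^2\gamma_{\mathbf w}$.

Let $r$ be even. Multiplying the coordinates of $\alpha Z_T$ and $Z'_T$ by independent uniform signs produces two equal finite mixtures of Gaussians. Distinct non-degenerate Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). So there are signs $\epsilon_i$ with
$$\gamma_{\mathbf v}[i-j]=\epsilon_i\epsilon_j\,\alpha^2\gamma_{\mathbf w}[i-j]\qquad(i,j\in T).\tag{4}$$
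In particular, the two covariances have the same support $\Sigma=-\Sigma\subseteq[-b,b]$. On it, the ratio $\chi=\gamma_{\mathbf v}/(\alpha^2\gamma_{\mathbf w})$ takes values in $\{\pm1\}$.

Suppose that $\ell_1,\dots,\ell_q\in\Sigma$ sum to zero. Reorder them so that, whenever a partial sum is non-zero, the next term has the opposite sign. All partial sums then lie in $[-b,b]$. Starting from the midpoint of $T$, these steps form a closed walk in $T$, so (4) gives $\prod_a\chi(\ell_a)=1$.

Hence $\chi$ extends to a homomorphism $g\mathbb Z\to\{\pm1\}$. Such a homomorphism is either trivial or, if $g\ge1$, equal to $\ell\mapsto(-1)^{\ell/g}$. These are the two cases of the theorem. ∎

## C A Toy Example

Let $m=1$, $L=2$, $r=2$ and $w_1=(a,b)$ with $ab\ne0$, so that
$$Y_t=aZ_t^2+bZ_{t+1}^2.$$
Here $n=1$, and seven outputs suffice. The frame is $A=\{0,1,5,6\}$ and $C=\{2,3,4\}$, with $S=\{3,4\}$ and $\lambda_{\mathbf w}=3$.

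For $(a,b)=(1,-1)$, the network is surjective, so its image says nothing about the filter. A single output does not give finite volume, since $\{|z_0^2-z_1^2|\le1\}$ has infinite area. Two consecutive outputs do. The set
$$\{|z_0^2-z_1^2|\le1,\ |z_1^2-z_2^2|\le1\}$$
contains four lines, but its section at height $z_1$ has area $O(z_1^{-2})$.

For general $(a,b)$, conditioning on $Y_0,Y_1,Y_5,Y_6$ being small forces $(Y_2,Y_3,Y_4)$ towards the image of
$$\Psi(z_3,z_4)=z_3^2\,(b,a,0)+z_4^2\,(0,b,a).$$
This response cone is a planar sector in $\mathbb R^3$. Its two edges determine $(a,b)$ up to a positive scalar, for every admissible input.
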